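# An exponential gap between trace and determinant clustering in the augmented memoryless BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented self-scaling memoryless BFGS method of [J. Math. Model. 11, 323–342, (2023)] chooses its scaling parameter by clustering eigenvalues through the trace, the determinant or a measure function. We show that these choices have very different worst cases. Let $f$ be convex and bounded below with an $L$-Lipschitz gradient, and let $R=L(f(x_0)-\inf f)/\varepsilon^2$. With Wolfe steps and untruncated parameters, the trace rule reaches gradient norm $\varepsilon$ in $O(R)$ iterations, and so does the measure rule in three or more variables. The determinant rule needs at most $2^{O(R)}$ iterations. For Armijo constants up to $1/4$, this exponential order is attained by suitable strong Wolfe steps on uniformly convex functions of two variables, provided that the shift $C\|g_k\|^p$ in the secant equation is absent or $C\varepsilon^p/L$ is small enough in terms of $R$. For the same Armijo constants and $C=0$, we also characterize how slowly the gradient can decay on a single convex function. The lower bounds apply to the classical Oren–Luenberger parameter as well.

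*Keywords:* Unconstrained optimization, augmented BFGS, eigenvalue clustering, worst-case complexity.
*AMS Subject Classification 2010:* 90C53, 90C25, 90C60

## 1 Introduction and motivation

Consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, by a line search method $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A *Wolfe step* satisfies

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1}$$

where $0<\delta<\sigma<1$. It is a *strong Wolfe step* if also $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.

Aminifard et al. [1] obtain the direction from $B_{k+1}d_{k+1}=-g_{k+1}$ with the augmented memoryless BFGS matrix

$$B_{k+1}=\frac1{v_k}\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}+\tau_k\frac{s_ks_k^T}{\|s_k\|^2}.\tag{2}$$

Here, for constants $\tau,C,p\ge0$,

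$$\tau_k=\tau\frac{\max\{\theta_k,0\}}{\|s_k\|^2}+C\|g_k\|^p,\qquad \theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}).\tag{3}$$

The shift $C\|g_k\|^p$ goes back to Li and Fukushima [10]. The classical values of the scaling parameter $v_k>0$ are those of Oren and Spedicato [14] and of Oren and Luenberger [13]:

$$v_k^{OS}=\frac{s_k^Ty_k}{\|y_k\|^2},\qquad v_k^{OL}=\frac{\|s_k\|^2}{s_k^Ty_k}.$$

Following Andrei [2], Jourak, Nezhadhosein and Rahpeymaii [9] choose $v_k$ so as to cluster the eigenvalues of (2). They use the trace (TR), the determinant (DT), or the measure function (MF) of Dennis and Wolkowicz [7]. Their convergence theorem for uniformly convex functions treats the three rules alike and gives no iteration bound. In their CUTEr tests, TR and DT perform best.

For the full BFGS method, convergence on convex functions was proved by Powell [15]; see also Byrd and Nocedal [5]. Recently, Ding et al. [8] showed that it needs $O(\varepsilon^{-2})$ iterations to reach $\|g_k\|\le\varepsilon$ on smooth convex functions, the same order as steepest descent. Convergence results for scaled methods were given by Shanno [16] in the memoryless case and by Nocedal and Yuan [12] in the full-memory case. On the negative side, Asl and Overton [3] showed that scaling can make memoryless BFGS fail on a nonsmooth convex function. Das Gupta et al. [6] computed smooth strongly convex examples on which conjugate gradient methods are no better than steepest descent. We know of no exponential lower bound for memoryless BFGS with a standard scaling on smooth convex functions.

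We ask whether the theorem of [9] can be improved to a bound like that of [8], depending only on

$$R=\frac{L(f_0-\inf f)}{\varepsilon^2}$$

and the line search constants, where $L$ is a Lipschitz constant of the gradient. For convex $f$ and the untruncated parameters of Section 2, the answer is as follows.

* For TR, and for MF when $n\ge3$, $O(R)$ iterations suffice. For DT, $2^{O(R)}$ iterations suffice (Theorem 1).
* Let $C=0$ and $\delta\le1/4$. The gradient norms of DT can stay above a positive nonincreasing sequence $\varepsilon_k$, on some smooth convex function that is bounded below, if and only if $\sum\varepsilon_k^2/(k+1)<\infty$ (Theorems 1 and 2). For example, they can stay above $1/\ln(k+2)$.
* Let $\delta\le1/4$, let $\sigma^2R$ be large, and let $C\varepsilon^p/L$ be zero or small enough in terms of $R$. Then DT with strong Wolfe steps can need $2^{\Omega(\sigma^2R)}$ iterations on a uniformly convex function of two variables (Theorem 3).

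The condition on $C$ cannot be removed: for fixed $C>0$, $L$ and $f_0-\inf f$, we prove the bound $O(\varepsilon^{-2}\ln(1/\varepsilon))$. In the lower bounds, we choose the step lengths among those allowed by the strong Wolfe conditions.

Section 2 estimates the quality of the search directions. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 The scaling parameters and their directions

A Wolfe step along a descent direction has $s_k^Ty_k>0$. Put

$$a_k=\frac{s_k^Ty_k}{\|s_k\|^2},\quad \ell_k=\frac{\|y_k\|^2}{s_k^Ty_k},\quad A_k=a_k+\tau_k,\quad \Lambda_k=\ell_k+\tau_k,\quad w_k=\frac1{v_k}.$$

Then $0<a_k\le\ell_k$. Dropping the index $k$, the rules [9, Eqs. (21), (23), (31)] take $w$ to be the positive solution of

$$\begin{aligned}
\text{TR:}\quad& w=\Lambda,\\
\text{DT:}\quad& w^2-Aw-\tau_k(\ell-a)=0,\\
\text{MF:}\quad& \Big(\frac w\Lambda\Big)^2-(1-2\nu)\frac w\Lambda-\frac{n-2}{n-1}\,\nu=0,\qquad \nu=\frac{\tau_k(\ell-a)}{A\Lambda},\quad n\ge3.
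\end{aligned}\tag{4}$$

When $\tau_k=0$, TR and MF give $v_k^{OS}$, and DT gives $v_k^{OL}$. Truncated versions of DT and MF also appear in [9]. They vanish when $y_k$ is parallel to $s_k$, so we work with the exact roots. Remark 2 extends Theorem 3 to the truncated DT formula.

**Algorithm 1** (the method of [9]).

*Input.* A point $x_0$, a tolerance $\varepsilon>0$ and a scaling rule. Set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* Take a Wolfe step along $d_k$ to obtain $x_{k+1}$.

*Step 3.* Compute $\tau_k$ and $v_k$, and solve $B_{k+1}d_{k+1}=-g_{k+1}$. Increase $k$ by one and return to Step 1.

We write $N(\varepsilon)$ for the stopping index. Statements about the whole sequence refer to the run with $\varepsilon=0$.

Call a rule *admissible* if $A_k/4\le w_k\le\Lambda_k$ for all $k$, and *of trace type* if $\Lambda_k/4\le w_k\le\Lambda_k$ for all $k$.

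**Lemma 1.** *TR and MF are of trace type, and DT is admissible.*

*Proof.* The claim for TR is immediate. The MF polynomial in (4) is nonpositive at $w=0$, negative at $w=\Lambda/4$ because $\frac{n-2}{n-1}\ge\frac12$, and nonnegative at $w=\Lambda$. The DT polynomial is nonpositive at $w=0$ and at $w=A$, and it equals $\ell(\ell-a)\ge0$ at $w=\Lambda$. □

Let $c_k=-g_k^Td_k/(\|g_k\|\|d_k\|)$. Call the index $k$ *regular* if

$$\frac{|g_{k+1}^Ts_k|}{s_k^Ty_k}\,\|y_k\|\le\frac12\|g_{k+1}\|,\tag{5}$$

and *irregular* otherwise.

**Lemma 2.** *Suppose that the rule is admissible and $\ell_k\le L$. Then*

$$c_{k+1}^2\ge\frac1{16}\Big(\frac{A_k}{\Lambda_k}\Big)^2,\qquad \frac{A_k}{\Lambda_k}\ge\max\Big\{\frac{a_k}L,\frac{\tau_k}{L+\tau_k}\Big\}.\tag{6}$$

*If the rule is of trace type, or if $k$ is regular, then*

$$c_{k+1}^2\ge\frac{a_k}{64L}.\tag{7}$$

*Proof.* The second inequality in (6) follows from $a\le\ell\le L$. Write $g=g_{k+1}$, $d=d_{k+1}$, $B=B_{k+1}$, $\hat s=s_k/\|s_k\|$ and $z=y_k/\sqrt{s_k^Ty_k}$. Decompose orthogonally $d=\xi\hat s+d_\perp$ and $z=\sqrt a\,\hat s+z_\perp$, so that $\|z_\perp\|^2=\ell-a$. Then

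$$Q:=-g^Td=d^TBd=w\|d_\perp\|^2+(z^Td)^2+\tau_k\xi^2.$$

Since $a\xi^2\le2(z^Td)^2+2(\ell-a)\|d_\perp\|^2$ and $w\le\Lambda$,

$$A\|d\|^2\le2(z^Td)^2+\tau_k\xi^2+2\Lambda\|d_\perp\|^2\le\frac{2\Lambda}wQ.\tag{8}$$

Also $\|B\|\le2\Lambda$, so $\|g\|^2\le2\Lambda Q$. Hence $c_{k+1}^2\ge Aw/(4\Lambda^2)$. This gives (6), and it gives (7) for rules of trace type.

Now let $k$ be regular. If $\tau_k\ge a$, then $B\succeq\min\{w,\tau_k\}I\succeq(A/4)I$. Thus $c_{k+1}^2\ge A/(8\Lambda)$, and (7) holds.

If $\tau_k<a$, then $\Lambda\le2L$ and $w\ge\tau_k/2$, so $\tau_k\|d\|^2\le2Q$. From $g=-Bd$ we obtain

$$g-\frac{g^Ts_k}{s_k^Ty_k}\,y_k=-wd_\perp+\frac{\tau_k\xi}{\sqrt a}\,z_\perp.$$

Together with (5), this yields $\frac12\|g\|\le\sqrt{wQ}+\tau_k\|d\|\sqrt{L/a}$. Multiply by $\|d\|\sqrt{a/L}$, which is at most $2\sqrt{Q/w}$ by (8). The result is $\frac12\|g\|\|d\|\sqrt{a/L}\le4Q$, which is (7). □

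## 3 Convergence analysis

**Assumption 1.** *The function $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.*

Under this assumption [11, Theorem 2.1.5],

$$f_l-f_i-g_i^T(x_l-x_i)\ge\frac{\|g_l-g_i\|^2}{2L}\qquad\text{for all } i,l.\tag{9}$$

In particular $\ell_k\le L$. Define

$$\Delta=f_0-\inf f,\qquad \eta=\frac{\delta(1-\sigma)^2}{64},\qquad r_k=\frac{L(f_k-f_{k+1})}{\eta\|g_k\|^2},\qquad \lambda_k=\ln\frac L{a_k}\ge0.$$

We control the normalized decreases $r_k$ by a logarithmic potential. This follows the analyses of the full BFGS method in [5, 8, 15], with $\lambda_k$ replacing the trace and determinant of the matrix.

**Lemma 3.** *Let Assumption 1 hold and let the rule be admissible. Then $\lambda_0\le r_0-1$. If the rule is of trace type or $k$ is regular, then*

$$\lambda_{k+1}\le\lambda_k+r_{k+1}-1.\tag{10}$$

*If $k$ is irregular, then $r_k\ge1$ and, with $L/0=\infty$,*

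$$\lambda_{k+1}\le\lambda_k+\min\{\lambda_k,\ \ln(1+L/\tau_k)\}+r_{k+1}-1.\tag{11}$$

*Proof.* Let $b_k=-g_k^Ts_k=c_k\|g_k\|\|s_k\|$. By (1), $a_k\|s_k\|^2\ge(1-\sigma)b_k$. Therefore

$$f_k-f_{k+1}\ge\delta b_k\ge\delta(1-\sigma)c_k^2\|g_k\|^2/a_k.$$

It follows that $r_k\ge64c_k^2L/a_k$, and so $\lambda_k\le r_k-1-\ln(64c_k^2)$. Now $c_0=1$ and Lemma 2 give the three inequalities for $\lambda$.

By (1), $|g_{k+1}^Ts_k|\le s_k^Ty_k/(1-\sigma)$. An irregular index therefore has $\|g_{k+1}\|\le2\|y_k\|/(1-\sigma)$, and hence $\|g_k\|\le3\|y_k\|/(1-\sigma)$. By (9), $b_k\ge\|y_k\|^2/(2L)$. Thus $f_k-f_{k+1}\ge\delta(1-\sigma)^2\|g_k\|^2/(18L)$, which gives $r_k\ge1$. □

**Theorem 1.** *Let Assumption 1 hold and let the rule be admissible. Put $G_k=\min_{i\le k}\|g_i\|$ and $S=R/\eta$.*

*(i) If the rule is of trace type, then $\sum_kG_k^2\le L\Delta/\eta$ and $N(\varepsilon)\le S$.*

*(ii) In general,*

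$$\sum_k\frac{G_k^2}{k+1}\le\frac{4L\Delta}\eta\qquad\text{and}\qquad N(\varepsilon)\le S\,2^S.$$

*If all steps are strong Wolfe steps, then $N(\varepsilon)\le S\,2^{\sigma^3S}$.*

*(iii) If $C>0$, then $N(\varepsilon)\le S\big(1+\ln(1+L/(C\varepsilon^p))\big)$.*

*Proof.* Suppose that $N\ge1$ steps are taken. Let $S_N=\sum_{k<N}r_k$, and let $I_N$ be the number of irregular indices $k\le N-2$. Lemma 3 gives $I_N\le S_N$. Moreover,

$$\sum_kr_kG_k^2\le\sum_kr_k\|g_k\|^2\le L\Delta/\eta,\tag{12}$$

so $S_N\le S$ whenever $N\le N(\varepsilon)$.

(i) Summing (10) gives $0\le\lambda_{N-1}\le S_N-N$. Hence $N(\varepsilon)\le S$. Since $G_k$ is nonincreasing and $S_N\ge N$ for every $N$, summation by parts gives $\sum G_k^2\le\sum r_kG_k^2$, and (12) applies.

(ii) Let $n_k$ be the number of irregular indices in $[k,N-2]$. By (10) and (11),

$$0\le\lambda_{N-1}\le\sum_{k<N}2^{n_k}(r_k-1).$$

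Consequently

$$N\le\sum_{k<N}2^{n_k}\le2^{I_N}S_N\le2^{S_N}S_N,\tag{13}$$

which proves $N(\varepsilon)\le S2^S$. It also gives $N+1\le e^{2S_N}$, so

$$S_N\ge\frac12\ln(N+1)\ge\frac14\sum_{k<N}\frac1{k+1}.$$

Summation by parts and (12) give the bound on the series.

With strong Wolfe steps, $|g_{k+1}^Ts_k|\le\sigma s_k^Ty_k/(1-\sigma)$. For $N\le N(\varepsilon)$, every irregular $k\le N-2$ then has $\|y_k\|\ge(1-\sigma)\varepsilon/(2\sigma)$. By (9) and (1),

$$\frac{\|y_k\|^2}{2L}\le f_k-f_{k+1}+g_{k+1}^Ts_k\le\frac{2\sigma}\delta(f_k-f_{k+1}).$$

Such a step decreases $f$ by at least $\eta\varepsilon^2/(\sigma^3L)$. Hence $I_N\le\sigma^3S$, and (13) gives the claim.

(iii) Before termination, $\tau_k\ge C\varepsilon^p$. Summing (10) and (11) gives $N\le S_N+I_N\ln(1+L/(C\varepsilon^p))$. □

**Remark 1.** Convexity implies $\theta_k\le s_k^Ty_k$. If $C=0$ and $\tau\le3$, then $\tau_k\le3a_k$. In that case every choice $v_k\in[v_k^{OS},v_k^{OL}]$ is admissible, and $v_k^{OS}$ is of trace type.

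## 4 Worst-case examples

Throughout this section $\delta\le1/4$ and $n=2$. Until Theorem 3 we take $C=0$, with $\tau\ge0$ arbitrary. Fix $\beta\in(0,1]$ and any rule that computes $v_k$ from the data $(x_i,f_i,g_i)_{i\le k+1}$ and satisfies

$$v_k\ge(v_k^{OS})^{1-\beta}(v_k^{OL})^\beta\qquad\text{whenever }\tau_k=0.\tag{14}$$

DT and $v_k^{OL}$ satisfy (14) with $\beta=1$. The choice $v_k=\|s_k\|/\|y_k\|$ satisfies it with $\beta=1/2$.

The idea is that one inexact step can replace $c_k$ by roughly $c_k^{1+\beta}$ while $f$ decreases by a bounded amount. Repeating this makes $\ln(1/c_k)$ grow geometrically. A very small $c_k$ in turn permits a long run of exact steps whose total decrease is bounded. We first construct the data $(x_k,f_k,g_k)$ and then interpolate them.

### 4.1 Two kinds of steps

Let $\mathbf t(\phi)=(\cos\phi,-\sin\phi)^T$ and $\mathbf n(\phi)=(\sin\phi,\cos\phi)^T$, so that $-\mathbf n(\psi)^T\mathbf t(\phi)=\sin(\phi-\psi)$. At each index, $d_k$ will be a positive multiple of $\mathbf t(\phi_k)$, and $g_k=\|g_k\|\mathbf n(\psi_k)$ with $\omega_k:=\phi_k-\psi_k\in(0,\pi/2]$. Thus

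$$g_k=\Gamma_k\mathbf n(\phi_k)-q_k\mathbf t(\phi_k),\qquad \Gamma_k=\|g_k\|\cos\omega_k,\qquad q_k=\|g_k\|\sin\omega_k.$$

Put $\rho=\sigma/8$. A step is specified by $b_k>0$, $\rho_k\in\{0,\rho\}$ and $\zeta_k\in\mathbb R$ through

$$s_k=\frac{b_k}{q_k}\mathbf t(\phi_k),\qquad f_{k+1}=f_k-\frac38b_k,\qquad g_{k+1}=\rho_kg_k+(1-\rho_k)\zeta_k\mathbf n(\phi_k).\tag{15}$$

Then $g_k^Ts_k=-b_k$ and $g_{k+1}^Ts_k=-\rho_kb_k$, so the strong Wolfe conditions hold strictly. Also $\theta_k<0$, so $\tau_k=0$ and

$$B_{k+1}^{-1}=v_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

The second bracket maps $g_{k+1}$ to $\zeta_k\mathbf n(\phi_k)$. Therefore

$$\frac{q_k}{v_k}d_{k+1}=\Big(\zeta_k(\zeta_k-\Gamma_k)+\frac{\rho_kq_k^2}{a_kv_k}\Big)\mathbf t(\phi_k)-\zeta_kq_k\mathbf n(\phi_k).\tag{16}$$

**Lemma 4.** *Each of the following steps gives $\omega_{k+1}\in(0,\pi/2)$.*

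*(i) Exact step. If $\rho_k=0$ and $\zeta_k>\|g_k\|$, then $\|g_{k+1}\|=\zeta_k$, $\psi_{k+1}=\phi_k$, and*

$$\omega_{k+1}\le\frac{q_k}{\zeta_k-\|g_k\|},\qquad q_{k+1}\ge q_k\cos\omega_{k+1}.$$

*(ii) Inexact step. Let $\omega_k\le1/10$ and $\omega_k^\beta\le\rho/2$. If $\rho_k=\rho$ and $\zeta_k=-\|g_k\|\sin^\beta\omega_k$, then $\frac\rho2\|g_k\|\le\|g_{k+1}\|\le\rho\|g_k\|$, $\psi_k<\phi_{k+1}<\phi_k$, and*

$$q_{k+1}\le\|g_k\|\sin(\phi_{k+1}-\psi_k)\le3\|g_k\|\,\omega_k^{1+\beta}.$$

*Proof.* (i) By (16), $d_{k+1}$ is a positive multiple of $(\zeta_k-\Gamma_k)\mathbf t(\phi_k)-q_k\mathbf n(\phi_k)$. So $\tan\omega_{k+1}=q_k/(\zeta_k-\Gamma_k)$, and both inequalities follow from $0\le\Gamma_k\le\|g_k\|$.

(ii) Put $u=-\zeta_k\le\rho\|g_k\|/2$. Then

$$g_{k+1}=(\rho\Gamma_k-(1-\rho)u)\,\mathbf n(\phi_k)-\rho q_k\mathbf t(\phi_k),$$

where the first coefficient lies in $(0,\rho\Gamma_k)$. This gives $\|g_{k+1}\|\le\rho\|g_k\|$ and $\phi_k-\pi/2<\psi_{k+1}<\psi_k$. The lower bound on the norm follows from $\|g_{k+1}\|\ge\rho\|g_k\|-u$.

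Next, $\ell_k/a_k=\|\zeta_k\mathbf n(\phi_k)-g_k\|^2/q_k^2\le4/\sin^2\omega_k$. By (14),

$$\frac{q_k^2}{a_kv_k}\le q_k^2\Big(\frac{\ell_k}{a_k}\Big)^{1-\beta}\le4u^2.$$

Hence $T:=u^2+\rho q_k^2/(a_kv_k)$ lies in $[u^2,2u^2]$. The vector (16) equals

$$d=(u\Gamma_k+T)\,\mathbf t(\phi_k)+uq_k\mathbf n(\phi_k),$$

and it satisfies

$$-g_k^Td=q_kT,\qquad -g_{k+1}^Td=q_k\big(\rho T+(1-\rho)u^2\big)\le q_kT.$$

Both coefficients of $d$ are positive and $g_k^Td<0$, so $\psi_k<\phi_{k+1}<\phi_k$. Finally,

$$q_{k+1}\le\frac{q_kT}{\|d\|}=\|g_k\|\sin(\phi_{k+1}-\psi_k),\qquad \frac{q_kT}{\|d\|}\le\frac{2uq_k}{\Gamma_k}\le3\|g_k\|\,\omega_k^{1+\beta}.\qquad\square$$

### 4.2 A convex function with prescribed iterates

Let $\gamma_0,\gamma_1,\dots$ be positive numbers with $\gamma_j/2\le\gamma_{j+1}\le\gamma_j$. Set

$$\chi=1+\frac\beta2,\quad m_j=\lceil\chi^{j/2}\rceil,\quad P_j=(2m_j)^{m_j},\quad \Omega_0=(e^{-20}\rho)^{1/\beta},\quad \Omega_j=\Omega_0^{\chi^j}.$$

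We have $P_j\le e^{m_j^2}\le e^{4\chi^j}$, $\Omega_j\le\Omega_j^\beta\le e^{-20\chi^j}$ and $\Omega_j\le\Omega_0^{1+j\beta/2}\le e^{-20-10j}$. It follows that

$$24P_{j+1}\Omega_j^{1+\beta}\le\Omega_{j+1},\qquad 96P_j\Omega_j^\beta\le1,\qquad 2m_j\Omega_j\le1,\qquad 2\sum_j\Omega_j\le\frac1{10}.\tag{17}$$

Each step receives a *weight* $h_k$, and we take $b_k=10^4h_k/L$ in (15).

Start with $x_0=0$, $f_0=0$ and $g_0=-\frac14\gamma_0\Omega_0\mathbf t(0)$. Then $d_0=-g_0$ gives $\phi_0=0$ and $\omega_0=\pi/2$. Step $0$ is exact, with $\zeta_0=\gamma_0$ and weight $\gamma_0^2$. We call it the long step of cycle $-1$, and put $\gamma_{-1}=\gamma_0$.

Cycle $j\ge0$ begins with gradient norm $\gamma_j$ and consists of:

1. $m_j$ exact *short* steps, each raising the gradient norm by $\gamma_j/m_j$ and having weight $\gamma_j^2/(40m_j)$;
2. one *inexact* step of weight $\gamma_j^2/40$;
3. one exact *long* step with $\zeta_k=\gamma_{j+1}$ and weight $\gamma_j^2$.

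The index $k$ belongs to the cycle of step $k$. It is *ordinary* if that step is short or inexact. Let $\bar q_j$ and $\bar\phi_j$ be the values of $q_k$ and $\phi_k$ at the long step of cycle $j$.

**Lemma 5.** *The construction is well defined. The angles $\omega_k$ at the ordinary indices of cycle $j$ are at most $\Omega_j$ and have sum at most $2\Omega_j$. Moreover, $\bar q_j\le q_k/4$ for every step $k$ preceding the long step of cycle $j$.*

*Proof.* We show by induction that the long step of cycle $j-1$ starts from a gradient of norm at most $\gamma_j/2$, and that

$$\hat\omega_j:=2P_j\bar q_{j-1}/\gamma_j\le\Omega_j.$$

Both statements hold for $j=0$, since $P_0=2$.

Assume them for $j$. By Lemma 4(i), the first angle of cycle $j$ is at most $2\bar q_{j-1}/\gamma_j$, and each short step multiplies the angle by at most $2m_j$. So the ordinary angles are bounded by $(2m_j)^{i-m_j}\hat\omega_j$, $i=0,\dots,m_j$. This proves the claims about the angles, and shows that Lemma 4(ii) applies.

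The inexact step starts from norm $2\gamma_j$. It ends with norm at most $2\rho\gamma_j\le\gamma_{j+1}/2$ and with $\bar q_j\le6\gamma_j\hat\omega_j^{1+\beta}$. By (17),

$$\hat\omega_{j+1}\le24P_{j+1}\Omega_j^{1+\beta}\le\Omega_{j+1},\qquad \bar q_j\le12P_j\Omega_j^\beta\,\bar q_{j-1}\le\bar q_{j-1}/8.$$

This completes the induction. Finally, Lemma 4(i) gives $q_k\ge(1-2\Omega_j)\bar q_{j-1}\ge\bar q_{j-1}/2$ at the ordinary indices of cycle $j$. Together with $\bar q_j\le\bar q_{j-1}/8$ for all $j$, this proves the last claim. □

Lemmas 4 and 5 also order the angles. The angle $\psi_k$ increases along the ordinary indices. After an exact step $k$, the index $k+1$ is ordinary and $\phi_k=\psi_{k+1}$. Exact steps before the long step of cycle $j$ have $\phi_k\le\bar\phi_j$, and all steps after it have $\phi_k\ge\bar\phi_j$. By (17), all $\phi_k$ and all ordinary $\psi_k$ lie in $[0,1/10]$.

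Define $\pi_i(\phi)=-g_i^T\mathbf t(\phi)$, so that $q_k=\pi_k(\phi_k)$.

**Lemma 6.** *If $i\le k$, then $\pi_i(\phi_k)\ge0$. If $i>k$, then $\pi_i(\phi_k)\le q_k$. When step $k$ is long, or $i$ and $k$ lie in the same cycle, these bounds improve to $\pi_i(\phi_k)\ge q_k/2$ and $\pi_i(\phi_k)\le q_k/4$, respectively.*

*Proof.* For $i=0$ we have $\pi_0(\phi_k)=q_0\cos\phi_k\ge q_0/2$, which suffices because the $\bar q_j$ decrease.

Let $i\ge1$ lie in cycle $j$. Then $\pi_i'(\phi)=g_i^T\mathbf n(\phi)>0$ on $[0,1/10]$. This is clear for ordinary $i$. If step $i$ is long, (15) gives $g_i^T\mathbf n(\phi)\ge\rho\|g_{i-1}\|(\cos\frac1{10}-\frac12)>0$.

*Case $i\le k$.* If $k$ is an ordinary index of cycle $j$, then $\|g_i\|\ge\|g_k\|/2$ and $\psi_i\le\psi_k$. Hence $\pi_i(\phi_k)\ge q_k/2$.

Next, $\pi_i(\bar\phi_j)\ge\bar q_j/2$. This is trivial if step $i$ is long. Otherwise, let $l$ be the inexact step of cycle $j$. Lemma 4(ii) gives

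$$\pi_i(\bar\phi_j)\ge\tfrac12\|g_l\|\sin(\bar\phi_j-\psi_l)\ge\bar q_j/2.$$

All remaining steps have $\phi_k\ge\bar\phi_j$, so $\pi_i(\phi_k)\ge\bar q_j/2$. This is positive, and it is at least $q_k/2$ if step $k$ is long.

*Case $i>k$ with $i$ ordinary.* If step $k$ is exact, then $\phi_k\le\psi_i$ and $\pi_i(\phi_k)\le0$. Otherwise $k$ is the inexact step of an earlier cycle. Then $\|g_i\|\le\|g_k\|$ and $\psi_i\ge\psi_k$, so $\pi_i(\phi_k)\le q_k$.

*Case $i>k$ with step $i$ long.* If step $k$ is exact, then $\pi_i(\phi_k)\le\pi_i(\bar\phi_j)=\bar q_j\le q_k/4$. If $k=i-1$, then $\pi_i(\phi_k)=\rho q_k\le q_k/4$. If $k$ is an earlier inexact step, then $\phi_k-\bar\phi_j\le\omega_k$ and $\|g_i\|\le\|g_k\|/8$. Since $\pi_i$ is increasing and $\|g_i\|$-Lipschitz,

$$\pi_i(\phi_k)\le\bar q_j+\|g_k\|\omega_k/8\le q_k.\qquad\square$$

**Lemma 7.** *The constructed data satisfy (9) strictly for all $i\ne l$.*

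*Proof.* Let $i<l$. All sums below run over $i\le k<l$, and $\bar h=\sum h_k$. The two left-hand sides to be estimated are

$$f_l-f_i-g_i^T(x_l-x_i)=\frac{10^4}L\sum h_k\Big(\frac{\pi_i(\phi_k)}{q_k}-\frac38\Big),$$

$$f_i-f_l-g_l^T(x_i-x_l)=\frac{10^4}L\sum h_k\Big(\frac38-\frac{\pi_l(\phi_k)}{q_k}\Big).$$

If no step in the range is long, then $i,\dots,l$ lie in one cycle. By Lemma 6, both sums are then at least $\bar h/8$.

Otherwise, let $h^*$ be the total weight of the long steps in the range. The ordinary steps of cycle $j$ have total weight $\gamma_j^2/20$. If the range contains one of them, it also contains the long step of cycle $j-1$ or $j$. So the ordinary steps in the range weigh at most $h^*/10$. By Lemma 6, both sums are at least

$$\frac{h^*}8-\frac58\cdot\frac{h^*}{10}=\frac{h^*}{16}\ge\frac{\bar h}{18}.$$

In either case, both left-hand sides exceed $500\bar h/L$.

It remains to show $\|g_l-g_i\|^2\le640\bar h$. Let $i$ lie in cycle $j$. If some step in the range is not short, the first such step lies in cycle $j$. Then $\bar h\ge\gamma_j^2/40$, while $\|g_l-g_i\|\le4\gamma_j$. If all steps in the range are short, each changes the gradient by at most $\gamma_j/m_j+2\gamma_j\Omega_j\le2\gamma_j/m_j$. As $l-i\le m_j$, we get $\|g_l-g_i\|^2\le4\gamma_j^2(l-i)/m_j=160\bar h$. □

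We now use the following extension theorem. For finite index sets, see also [17].

**Lemma 8** ([4]). *Let a finite or infinite family $(x_k,f_k,g_k)$ satisfy (9). Let $F$ be the largest convex function below*

$$x\mapsto\inf_k\Big\{f_k+g_k^T(x-x_k)+\frac L2\|x-x_k\|^2\Big\}.$$

*Then $F$ has an $L$-Lipschitz gradient, $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for all $k$.*

Constants are convex, so $\inf F\ge\inf_k(f_k-\|g_k\|^2/(2L))$. For our data this gives

$$L(f_0-\inf F)\le\frac38\cdot10^4\Big(\gamma_0^2+\frac{21}{20}\sum_{j\ge0}\gamma_j^2\Big)+2\gamma_0^2\le8000\sum_{j\ge0}\gamma_j^2.\tag{18}$$

If the construction is stopped after cycles $0,\dots,J-1$, the same bound holds with the sums restricted to $j<J$.

### 4.3 Lower bounds

**Theorem 2.** *Let $C=0$, $\delta\le1/4$ and $L>0$, and let the rule satisfy (14). Let $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ satisfy*

$$E:=\sum_{k\ge0}\frac{\varepsilon_k^2}{k+1}<\infty.$$

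*Then there are a function $f:\mathbb R^2\to\mathbb R$ satisfying Assumption 1 and an infinite run of Algorithm 1 with strong Wolfe steps such that*

$$\|g_k\|\ge\varepsilon_k\quad\text{for all }k,\qquad L\Delta\le K_\beta\,\sigma^{-2/\beta}E,$$

*where $K_\beta$ depends only on $\beta$. All but $O(\ln N)$ of the first $N$ steps minimize $f$ exactly along the search line.*

*Proof.* Let $k_0=0$. For $j\ge1$, let $k_j=1+\sum_{i=0}^{j-1}(m_i+2)$ be the first index of cycle $j$. Choose

$$\gamma_j=\frac4{\Omega_0}\max_{0\le i\le j}2^{i-j}\varepsilon_{k_i}.$$

Then $\gamma_j/2\le\gamma_{j+1}\le\gamma_j$. Let $f$ be the function given by Lemmas 7 and 8. By Section 4.1, the data form a run of Algorithm 1 on $f$ with strong Wolfe steps. For $k_j\le k<k_{j+1}$, the choice of $g_0$ and Lemma 4 give $\|g_k\|\ge\Omega_0\gamma_j/4\ge\varepsilon_k$.

The $m_j$ grow geometrically, so $k_j\le K'm_{j-1}$ with $K'$ depending only on $\beta$. Therefore, for $j\ge1$,

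$$\sum_{k_{j-1}\le k<k_j}\frac{\varepsilon_k^2}{k+1}\ge\frac{m_{j-1}}{k_j}\varepsilon_{k_j}^2\ge\frac{\varepsilon_{k_j}^2}{K'}.$$

Hence

$$\sum_j\gamma_j^2\le\frac{64}{3\Omega_0^2}\sum_j\varepsilon_{k_j}^2\le\frac{64(1+K')}{3\Omega_0^2}E,$$

and (18) bounds $L\Delta$ as claimed. Each cycle has just one inexact step, which proves the last statement. □

For DT with $C=0$, Theorem 2 is a converse of the series bound in Theorem 1(ii). By Remark 1, the same is true of $v_k=(v_k^{OS})^{1-\beta}(v_k^{OL})^\beta$ for every $\beta\in(0,1]$ when $\tau\le3$. In that family, only $\beta=0$ has a polynomial bound in $R$.

The iterates in Theorem 2 are unbounded. The next examples are uniformly convex, so they satisfy the hypotheses of [9, Theorem 1]. They also allow $C>0$.

**Theorem 3.** *There are absolute constants $c,K>0$ with the following property. Let $\delta\le1/4$ and $\sigma^2R\ge K$, and use DT or $v_k^{OL}$. There is $C_0=C_0(R,\delta,\sigma,\tau,p)>0$ such that, whenever $L,\varepsilon>0$ and $0\le C\varepsilon^p/L\le C_0$, some uniformly convex $f:\mathbb R^2\to\mathbb R$ with an $L$-Lipschitz gradient admits a run of Algorithm 1 with strong Wolfe steps for which*

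$$L\Delta\le R\varepsilon^2\qquad\text{and}\qquad N(\varepsilon)\ge2^{c\sigma^2R}.$$

*Proof.* A run on $f$ with shift constant $C\varepsilon^p/L$ corresponds to a run on $(\varepsilon^2/L)f(Lx/\varepsilon)$ with shift constant $C$. Under this correspondence, gradients are multiplied by $\varepsilon$, and $a_k,\ell_k,\tau_k,w_k$ by $L$. So we may assume $L=\varepsilon=1$.

First let $C=0$. Take $\beta=1$ and $\gamma_j=\gamma:=8/\Omega_0=64e^{20}/\sigma$, and stop after $J=\lfloor R/(10^4\gamma^2)\rfloor$ cycles. Every gradient has norm at least $2$. For suitable absolute constants $c$ and $K$, the number of steps is at least

$$m_{J-1}\ge(3/2)^{(J-1)/2}\ge2^{c\sigma^2R}.$$

The right-hand side of (18) is at most $0.8R$.

For small $C\ge0$, keep $x_0$ and all the values $f_k$, $g_k$ and $\|s_k\|$. Recompute the directions successively from (2) and (3), and let $x_k(C)$ be the resulting points. Both scaling parameters are positive and continuous where $s_k^Ty_k>0$ and $\tau_k\ge0$. There are finitely many steps, so $x_k(C)\to x_k$ as $C\to0$. The strong Wolfe inequalities were strict, and therefore persist.

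By Lemma 7, for all sufficiently small $C\ge0$ and $\mu\ge0$ the data

$$\Big(x_k(C),\ \ f_k-\frac\mu2\|x_k(C)\|^2,\ \ g_k-\mu x_k(C)\Big)$$

satisfy (9) with the constant $1-\mu$. Let $F$ be their extension from Lemma 8. The lower estimate of $\inf F$ used in (18) is continuous in $(C,\mu)$. So we can fix $\mu>0$ and $C_0>0$ such that, in addition, $f_0-\inf F\le R$ for all $C\le C_0$.

The function $f=F+\frac\mu2\|\cdot\|^2$ is uniformly convex, has a $1$-Lipschitz gradient, and interpolates $(x_k(C),f_k,g_k)$. Since $f\ge F$, it has $\Delta\le R$. □

The examples of Theorem 3 extend to every $n>2$: add $\frac L2\|x'\|^2$ in the remaining variables and start from $x'=0$. Combining Theorems 1(ii) and 3 shows how the exponent depends on the accuracy of the line search.

**Corollary 1.** *Let $C=0$, $\delta=\sigma/2\le1/4$ and $\sigma^2R\ge K$. Let $\mathcal N$ be the largest value of $N(\varepsilon)$ for DT, over all functions satisfying Assumption 1 and all runs with strong Wolfe steps and $L\Delta\le R\varepsilon^2$. In every dimension $n\ge2$,*

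$$2^{c\sigma^2R}\le\mathcal N\le\frac{512R}\sigma\,2^{512\sigma^2R}.$$

The upper bound does not need $\sigma^2R\ge K$. Thus, for $\sigma=R^{-\alpha}$ with $\alpha>0$, the worst case is polynomial in $R$ exactly when $\alpha\ge1/2$.

**Remark 2.** For $C>0$, the truncated DT parameter [9, Eqs. (25), (26), (29)] is the exact one multiplied by $M_k/\bar M_k$. Here $M_k=\ell_k-a_k$, and $\bar M_k$ is its projection onto an interval, which is $[10^{-8},10^8]$ in the experiments of [9].

In our unperturbed data, $M_k>0$ at every step, and by (16) the direction after an exact step does not depend on $v_k$. At an inexact step,

$$M_k=(1-\rho)(\Gamma_k-\zeta_k)^2/b_k\in[L/100,\,L].$$

For $10^{-6}\le L\le10^8$, the truncation therefore leaves these data unchanged. The factor $M_k/\bar M_k$ is continuous, so Theorem 3 holds for the truncated formula, with $C_0$ depending also on $L$. In particular, it covers the settings $\delta=10^{-4}$, $\sigma=0.99$, $\tau=p=1$ and $C=10^{-3}$ of [9], for $L=1$ and $\varepsilon$ sufficiently small in terms of $R$.

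## 5 Conclusion

For the trace rule and the untruncated measure rule, the convergence theorem of [9] improves to an $O(R)$ bound on all smooth convex functions that are bounded below. For the determinant rule with $\delta\le1/4$, the best bound in terms of $R$ is exponential, even on uniformly convex functions of two variables and with strong Wolfe steps. The shift $C\|g_k\|^p$, introduced for nonconvex problems, limits this loss to a factor logarithmic in $L/(C\varepsilon^p)$. Our constants are not optimized and the examples are extremely ill-conditioned, so the lower bounds limit what can be proved about the method and do not predict its typical performance.
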